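# A PCP-Type Hardness Theorem for Clarke Stationarity in Linearly Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time methods for bilevel problems with a strongly convex, linearly constrained lower level (LL) usually return Goldstein stationary points. Such a point can be far from every point with a small Clarke subgradient. We show, under complexity assumptions, that no efficient method closes this gap, even at one fixed accuracy $\epsilon_0>0$. In our instances the upper-level objective is a convex quadratic, the LL is a quadratic program over a box with condition number at most 3, and the coupling matrix and upper-level coefficient vectors have norm at most 1. If the linear term of the LL is stochastic and given by an explicit sampler, getting within $\epsilon_0$ of an $\epsilon_0$-Clarke stationary point in randomized polynomial time implies $\mathsf{NP}=\mathsf{RP}$. For deterministic rational data of length $N$, the task takes time $2^{N^{\Omega(1)}}$, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions. The same assumption rules out computing constant-accuracy Goldstein points of radius $\delta$ in time $\mathrm{poly}(N,\log(1/\delta))$. The proofs use a probabilistically checkable proof (PCP) whose continuous relaxation has no spurious approximate stationary points.

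## 1 Introduction

A linearly constrained bilevel problem has the form

> **Bilevel optimization with linear LL constraints**
> $$\min_{x\in\mathbb R^{d_u}}F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y),\tag{1}$$

where $\mathcal Y$ is a polyhedron and $g$ is strongly convex in $y$. We call $f$ the upper-level (UL) objective and $F$ the implicit function. Changes of the active set make $F$ nonsmooth, so an algorithm must choose a notion of stationarity.

The natural target is a point near one with a small Clarke subgradient. Khanduri et al. [2] obtain this kind of guarantee when $F$ is weakly convex. Their later paper [1] observes that weak convexity generally cannot be checked. It removes the hypothesis by randomly perturbing the LL, and settles for Goldstein stationarity, which allows gradients from different points to cancel. The methods of [3, 4] make the same choice.

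Clarke guarantees are known in other settings. Chen, Li and So [7] obtain them for unconstrained lower levels with an error bound. Yang, Jiang and Yue [8] allow constraints and prove convergence to the Clarke stationary set, with rates that depend on the semialgebraic instance.

The usual justification for the weaker target is the oracle lower bound of Kornowski and Shamir [9]. That bound concerns arbitrary Lipschitz functions seen through a local oracle. It does not apply to (1), where the kinks come from known constraints and the algorithm can inspect $f$ and $g$. This leaves the following question.

*For a well-conditioned problem (1) and a fixed accuracy, can one get near an approximately Clarke stationary point in polynomial time?*

**Table 1.** Earlier results and ours. LC means linearly constrained.

| Work | Problem | Target | Result |
|---|---|---|---|
| [2] | LC bilevel, $F$ weakly convex | Moreau envelope | $O(\epsilon^{-4})$ iterations |
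| [1, 3, 4] | LC bilevel | Goldstein | polynomial rates |
| [9] | black-box Lipschitz function | near Clarke | exponentially many queries |
| [10] | explicit piecewise affine function | testing a given point | NP-hard |
| [11] | explicit quadratic program | KKT, exponentially small error | CLS-complete |
| Theorem 3.1 | stochastic LL over a box | near Clarke, constant accuracy | superpolynomial unless $\mathsf{NP}=\mathsf{RP}$ |
| Theorem 3.2 | deterministic LL over a box | near Clarke, constant accuracy | $2^{N^{\Omega(1)}}$ under Assumption 2 |

**Contributions of this work.** We give a conditional negative answer on a class whose smoothness, conditioning and optimality gap are bounded by absolute constants.

- For a stochastic LL, the problem is NP-hard under randomized reductions at an absolute accuracy $\epsilon_0$ (Theorem 3.1). The LL is a Euclidean projection onto a box, and the noise can be arbitrarily small.
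- For explicit deterministic data, it remains hard at the same accuracy under a cryptographic assumption (Theorem 3.2). The algorithm is unrestricted. In particular, it may use exact LL solutions, Hessians, multipliers and active sets.
- Under that assumption, the polynomial dependence on $1/\delta$ in Goldstein guarantees cannot be replaced by a polylogarithmic dependence in running time (Corollary 3.5).

**Comparison with earlier hardness results.** Smooth stationarity problems are hard at very high accuracy [11, 13]. With bounded constants, gradient descent solves them at any fixed accuracy. A reduction at fixed accuracy must also survive a solver that ignores a constant fraction of the coordinates, which is the situation PCPs address.

Ordinary PCP soundness is insufficient here. It excludes good assignments far from the correct proof, but allows local minima close to it, and a stationarity algorithm may return one of those. Proposition 2.5 removes them. Our other main step is a fault-tolerant search whose control logic is evaluated inside a well-conditioned LL.

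We use several known ideas. Removing a stationary point by a tiny modification that opens a hidden descent direction comes from [9]. Our codes follow the algebraic PCP literature [14, 15, 16], and canonical proofs are studied in [17]. We also adapt the verifiable lines of [12], the geometrically weighted circuit simulation of [11], the shifted sampling of [23], and search with errors [21, 22].

## 2 Encoding solutions as stationary points

### 2.1 The problem class

We take

$$f=\tfrac12\|x\|^2+a^\top x+c^\top y,\qquad g=\tfrac12y^\top Hy-y^\top(Mx+b),\qquad\mathcal Y=\{0\le y\le\bar y\}.\tag{2}$$

**Assumption 1.** The data are rational, $\bar y>0$, $H$ is symmetric, $\|H-I\|\le\frac12$, and $\|a\|,\|c\|,\|M\|\le1$.

Then $y^*$ is 2-Lipschitz and $F(0)-\inf F\le 9/2$. The active constraint normals are orthonormal. Write $\partial F$ for the Clarke subdifferential [24].

**Definition 2.1.** A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial F(x))\le\epsilon$. It is *$\epsilon$-near-stationary* if it lies within distance $\epsilon$ of an $\epsilon$-stationary point. It is *$(\epsilon,\delta)$-Goldstein stationary* if $\operatorname{dist}\big(0,\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')\big)\le\epsilon$.

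Every 1-stationary point has $\|x\|\le4$. Replacing $\frac12\|x\|^2$ by its Huber continuation outside radius 5 therefore changes none of them. After this replacement, Assumptions 1–3 of [1] hold with absolute constants. A Goldstein point of fixed accuracy and radius can then be found with $O(1)$ evaluations of $F$ and $\nabla F$ [5]. See [6] for the oracle complexity of that task.

Let $\operatorname{clip}$ denote projection onto an interval or box. The LL optimality condition reads

$$y^*=\operatorname{clip}_{[0,\bar y]}(r),\qquad r=(I-H)y^*+Mx+b.\tag{3}$$

We call $r_j$ the *input* of $y_j$. A *formal gradient* at $x$ is a vector $x+a+M^\top Dc$, where $D$ is diagonal and $D_{jj}\in\partial\operatorname{clip}_{[0,\bar y_j]}(r_j)$.

**Lemma 2.2.** *If $\|H-I\|\le\frac12$, every element of $\partial F(x)$ is within $2\|c\|\|M\|\|H-I\|$ of a formal gradient.*

The lemmas and Proposition 2.5 are proved in the Appendix.

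### 2.2 Two codes

A *gate system* is a set of constraints $u_k=\operatorname{NAND}(u_i,u_j)$ on $n$ Boolean variables. Such constraints can impose constants, since $\operatorname{NAND}(u,\neg u)=1$. Circuit satisfiability therefore reduces to gate systems with the number of solutions preserved.

Expectations over finite sets are uniform unless stated otherwise, and $\|\cdot\|_1$ is the mean absolute value. In the next two lemmas, $C$ is an absolute constant, $n$ is sufficiently large, and every construction takes time $\mathrm{poly}(n)$.

**Lemma 2.3 (Outer code).** *One can construct a set $O$, a family of maps $B:J\to O$ called blocks, and a checking circuit of size $\mathrm{polylog}(n)$. Its accepted inputs $(v,e)\in\{\pm1\}^J\times\{\pm1\}^{J'}$ are called admissible. From a gate system on $n$ variables one can compute labels $e_B$. From a solution $u$ one can compute a word $\omega\in\{\pm1\}^O$ such that every $(\omega\circ B,e_B)$ is admissible. Moreover:*

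*(a) The first components of admissible pairs lie in a code of relative distance $0.45$. The second components, together with all labels, lie in another such code.*

*(b) For random $B$ and $j$, the index $B(j)$ is uniform. For $\phi:O\to[0,2]$, the variance of $\mathbb E_j\phi(B(j))$ over $B$ is at most $1/\log n$.*

*(c) Suppose the solution is unique and $z\in\{\pm1\}^O$. If*
$$\theta:=\mathbb E_B\min\{\|z\circ B-v\|_1:(v,e_B)\text{ admissible}\}\le1/C,$$
*then $\|z-\omega\|_1\le C\theta$.*

*(d) The solution $u$ can be recovered from any sign vector $z$ with $\|z-\omega\|_1\le1/C$, without knowing the system.*

**Lemma 2.4 (Inner code).** *One can construct a set $\mathcal I=J\sqcup J'\sqcup J''$, with mass $1/3$ spread uniformly on each part, and a function $P(s,\xi)$ on $\mathbb R\times\mathbb R^{\mathcal I}$. Every admissible pair has a computable extension to $\{\pm1\}^{\mathcal I}$, called its inner word.*

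*The function $P$ is the expectation, over a random test, of a sum of $O(1)$ positive parts of linear forms. Each form has $O(1)$ nonzero coefficients, all of size $O(1)$. A test reads an index with probability at most $O(1)$ times its mass. For $\xi\in[-1,1]^{\mathcal I}$ and every inner word $\omega'$:*

*(a) $P(1,\omega')=0$.*

*(b) If $e$ is a label and*
$$\theta:=P(1,\xi)+\mathbb E_i(1-|\xi_i|)+\mathbb E_{j\in J'}(1-e_j\xi_j)\le1/C,$$
*then $\xi$ is within $C\theta$ in $\|\cdot\|_1$ of the inner word of an admissible pair $(v,e)$.*

*(c) If $\|\xi-\omega'\|_1\le1/C$, then $\Pr_i[\omega'_i\xi_i<0]\le C\,P(1,\xi)$.*

Part (c) says that near an inner word, fractional values cannot hide a wrong sign from the tests. We write $\omega_B$ for the inner word of $(\omega\circ B,e_B)$.

### 2.3 Registers and their stationary points

A *register* $X$ consists of an amplitude $s\in\mathbb R$, a string $z\in\mathbb R^O$, and, for each block, an amplitude $s_B$ and a string $\xi_B\in\mathbb R^{\mathcal I}$. We use the inner product associated with
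$$\|X\|^2=s^2+\mathbb Ez_i^2+\mathbb Es_B^2+\mathbb E\xi_{B,i}^2.$$

A register has a cap $w>0$, a hint size $\eta\in(0,1]$, and *controls* with values in $[-1,1]$. The controls are the label entries $e_{B,j}$ and the hints $\chi_i,\chi_{B,i}$. With $\operatorname{wall}(t,s)=(t-s)_++(-t-s)_+$, its energy is

$$\begin{aligned}\mathcal E={}&\Lambda^3[(s-w)_++(-s)_+]+\Lambda^2\,\mathbb E_B[(s_B-s)_++(-s_B)_+]\\&+\Lambda\,[\mathbb E_i\operatorname{wall}(z_i,s)+\mathbb E_{B,i}\operatorname{wall}(\xi_{B,i},s_B)]\\&+\mathbb E_BP(s_B,\xi_B)+K\,\mathbb E_{B,i}\big(s_B-|\xi_{B,i}+\eta\chi_{B,i}|\big)\\&+\mathbb E_{B,\,j\in J'}\big(s_B+\xi_{B,j}-2\operatorname{clip}_{[0,4w]}(\xi_{B,j}+2we_{B,j})\big)\\&+\beta\Big[\mathbb E_{B,\,j\in J}|\xi_{B,j}-z_{B(j)}|+\tfrac15\mathbb E_i\big(s-|z_i+\eta\chi_i|\big)-\tfrac3{20}\mathbb E_B(s-s_B)\Big]-\alpha s.\end{aligned}\tag{4}$$

The first two lines bound the variables. The next two favor inner words with the prescribed labels. The last makes the blocks agree and rewards amplitude. A block with wrong content can shrink to zero, where the hints let it grow again with the right content.

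A formal gradient $G$ of $\mathcal E$ is obtained by differentiating term by term, with the controls fixed and any Clarke derivative chosen at each kink. Call the register *calm* if $\|G+\kappa X\|\le\epsilon_1$ for some such $G$ and some diagonal $\kappa$ with entries in $[1,4]$.

**Proposition 2.5.** *Let $\rho=\min\{1/400,1/(6C)\}$. There are absolute constants $\Lambda,K,\beta,\alpha,\epsilon_1>0$ with the following property for all large $n$. Suppose a register is calm, $w\le\epsilon_1$, and its labels are those of a gate system with a unique solution. Then:*

*(a) $0\le s\le w$. If $s>0$, then $\omega_iz_i\ge s/2$ for all but a $2\rho$ fraction of $i\in O$.*

*(b) If the hints are correct, meaning $\chi_i=\omega_i$ and $\chi_B=\omega_B$, then $s=w$.*

Part (b) holds however small $\eta$ is.

**Realizing registers in (2).** Give register $p$ a weight $\mu_p\le1$, with $\sum_p\mu_p\le4$. Write $|t|=t_++(-t)_+$ in (4). Each coordinate and each nonlinear term has a *mass*, namely $\mu_p$ times its probability in the relevant expectation. For each one, choose a positive rational $\nu$ with $\text{mass}\le\nu^2\le4\cdot\text{mass}$.

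The UL variables are the register coordinates multiplied by their factors $\nu$. For each term $t_+$ or $\operatorname{clip}_{[0,4w]}(t)$, introduce an LL variable with input $\nu t$ and upper bound $R$ or $4w\nu$, respectively. Its entry in $c$ is its coefficient in (4) times $\text{mass}/\nu$. The linear terms define $a$. With fixed controls, $H=I$ and the controls enter $b$ affinely.

Each register has $O(1)$ families of terms, and each family reads a coordinate with probability $O(1)$ times that coordinate's probability. Hence $\|a\|,\|c\|,\|M\|+1\le C_1$ for an absolute constant $C_1$. Whenever these three norms are at most $C_1$ and $\|H-I\|\le\frac12$, every 1-stationary point has $\|x\|=O(1)$. We choose the constant $R$ larger than every input at such points.

Put $\epsilon_2=\rho\epsilon_1/8$. At such a point, a formal gradient of $F$ of norm at most $2\epsilon_2$ gives

$$\sum_p\mu_p\|G_p+\kappa_pX_p\|^2\le16\epsilon_2^2\le\epsilon_1^2/4,\tag{5}$$

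where the entries of $\kappa_p$ are the ratios $\nu^2/\text{mass}$.

Finally, substitute $x=C_1^2x'$ and $y=C_1^3y'$, and divide $f$ by $C_1^4$ and $g$ by $C_1^6$. This enforces Assumption 1 and divides distances and subgradients by $C_1^2$. We set $\epsilon_0=\epsilon_2/C_1^2$ and work from now on before this rescaling, at accuracy $\epsilon_2$.

## 3 Hardness at constant accuracy

An algorithm *solves* a task if it succeeds with probability at least $1/2$ on every instance.

### 3.1 Stochastic lower levels

Let $b=\mathbb E_\zeta b(\zeta)$, where $\zeta$ is a uniform bit string and $b(\cdot)$ is a Boolean circuit included in the input. This is a stochastic LL objective of the kind discussed in [1].

**Theorem 3.1.** *Fix any $\sigma>0$. Consider stochastic instances of (2) satisfying Assumption 1, with $H=I$ and $\|b(\zeta)-b\|\le\sigma$ for all $\zeta$. If a randomized polynomial-time algorithm finds $\epsilon_0$-near-stationary points of these instances, then $\mathsf{NP}=\mathsf{RP}$.*

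*Proof.* By the Valiant–Vazirani theorem [20], it suffices to find the solution of a gate system that has exactly one.

Use one register of weight 1 and cap $\epsilon_1$, with the labels of the system. For $\zeta\in\{0,1\}^n$, let the hints in $b(\zeta)$ be the words of $\zeta$ if $\zeta$ solves the system, and zero otherwise. This sampler has polynomial size. A small enough hint size $\eta_0$ gives the noise bound. The mean $b$ has correct hints of size $2^{-n}\eta_0$.

At any $\epsilon_2$-stationary point, the register is calm by Lemma 2.2 and (5). Proposition 2.5 gives $\omega_iz_i\ge\epsilon_1/2$ outside a $2\rho$ fraction of indices. A displacement of $x$ by $\epsilon_2$ moves at most a fraction $4\epsilon_2^2/\epsilon_1^2\le\rho$ of the $z_i$ by $\epsilon_1/2$ or more.

Thus, at any $\epsilon_2$-near-stationary point, $\|\operatorname{sign}z-\omega\|_1\le6\rho\le1/C$. Lemma 2.3(d) recovers the solution. ∎

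### 3.2 Deterministic lower levels

Theorem 3.1 uses the difficulty of computing an expectation exactly. We now give the algorithm all data explicitly, and use an assumption of the type in [12].

**Assumption 2.** For some $\gamma>0$, there are a perfectly correct indistinguishability obfuscator for polynomial-size circuits and an injective one-way function. For all large security parameters $\lambda$, circuits of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$ against either.

**Theorem 3.2.** *Under Assumption 2, there is $c_0>0$ such that no randomized algorithm finds $\epsilon_0$-near-stationary points in time $2^{N^{c_0}}$ for all length-$N$ instances of (2) satisfying Assumption 1.*

We need two more lemmas. The first is a version of the hard line of [12] on which one may also jump backward.

**Lemma 3.3 (A hard line).** *Under Assumption 2, one can sample in time $\mathrm{poly}(\lambda)$ a number $T=2^\ell$, a circuit $\Gamma$ and a string $\sigma_0$ with the following properties. There are strings $\sigma_1,\dots,\sigma_T$ such that, for $0\le t,t'\le T$,*
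$$\Gamma(t,\sigma,t')=\begin{cases}\sigma_{t'}&\text{if }\sigma=\sigma_t\text{ and }t'\le t+1,\\ \bot&\text{otherwise.}\end{cases}$$
*For some $\gamma'>0$, circuits of size $2^{\lambda^{\gamma'}}$ given $(\Gamma,\sigma_0)$ output $\sigma_T$ with probability $o(1)$.*

The second lemma lets the LL compute the controls. Arrange registers in levels $0,\dots,m$, where level $i$ has cap $w_i$ and $w_0=\epsilon_1$. Level 0 has fixed labels. The *reading* of a coordinate $t$ in level $i$ is $\operatorname{clip}_{[0,1]}(t/w_i)$.

**Lemma 3.4 (Computation inside the LL).** *Let $\mathsf C_1,\dots,\mathsf C_{m+1}$ be Boolean circuits, where $\mathsf C_i$ takes $k$-bit approximations of readings from levels $0,\dots,i-1$. For $i\le m$, let it output label controls for level $i$. Let $\mathsf C_{m+1}$ output all hints.*

*In polynomial time, one can choose $w_1,\dots,w_m\le w_0$ and $\eta>0$, and add LL variables with zero entries in $c$, so that $\|M\|\le C_1$ and $2C_1^2\|H-I\|\le\epsilon_2$. At every $x$:*

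*(a) The inputs of the original LL variables are those prescribed by (4), for some control values in $[-1,1]$.*

*(b) If a circuit output is the same on all $k$-bit inputs within $2^{1-k}$ of the readings in maximum norm, the corresponding control equals that output.*

*Proof of Theorem 3.2.* Sample the line of Lemma 3.3. For each $t$, express $\Gamma(t,\sigma,t)\ne\bot$ as a gate system with the bits of $t$ fixed. These systems have a common size $n=\mathrm{poly}(\lambda)$. Each has a unique solution, which contains $(t,\sigma_t)$. A register with *target* $t$ is meant to receive the labels of this system.

**The search.** Level 0 has one register, with weight 1 and target $T$. Each of the levels $1,\dots,m$, where $m=8\ell$, has three *search registers* of weight $1/m$.

A search register in level $i$ *answers* $\operatorname{clip}_{[-1,1]}(4s/w_i-2)$. Let $A_i$ be the median of the three answers. Define increasing bijections
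$$\psi_A(u)=u-\tfrac A2\min\{u,1-u\},\qquad\Phi_1(\tau)=\tau/T,\qquad\Phi_{i+1}=\psi_{A_i}\circ\Phi_i,$$
for $u\in[0,1]$ and $\tau\in[0,T]$. Put $\tau_i=\Phi_i^{-1}(1/2)$. This is the weighted-median rule of [21], with real-valued answers.

Register $j\in\{0,1,2\}$ of level $i$ has target $\lfloor\tau_i+j/3\rfloor$. Call it *unambiguous* if $\tau_i+j/3$ is more than $1/7$ from every integer. At least two registers per level are unambiguous. We also call the level-0 register unambiguous.

The map $\psi_A^{-1}(u)$ is 2-Lipschitz in $u$ and $\frac12$-Lipschitz in $A$. Hence $\tau_i$ is $T2^m$-Lipschitz in the earlier answers, in maximum norm. With $k=\ell+m+7$, every approximation allowed in Lemma 3.4(b) changes $\tau_i$ by at most $1/16$. It therefore preserves all unambiguous targets.

**The circuits.** For $i\le m$, circuit $\mathsf C_i$ computes the targets of level $i$ from its input and outputs their labels.

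Circuit $\mathsf C_{m+1}$ computes all targets. In every search register, it thresholds the readings of $z$ at $1/16$, applies the decoder of Lemma 2.3(d), and checks the resulting pair $(t,\sigma)$ with $\Gamma$. Among the valid pairs, including $(0,\sigma_0)$, it keeps the one with largest $t$. Using $\Gamma$, it outputs correct hints for every register whose target is at most $t+3$. Its other outputs are arbitrary.

Lemma 3.4 now gives an instance of length $N=\mathrm{poly}(\lambda)$.

**Its stationary points.** Let $x$ be $\epsilon_2$-stationary. By Lemma 2.2 and (5), the level-0 register is calm, and at most $m/4$ search registers are not calm. Call a register *sound* if it is calm and unambiguous. Its labels are those of its target, so Proposition 2.5 applies.

Let $t^*$ be the largest target of a sound search register whose amplitude is at least a quarter of its cap. Put $t^*=0$ if there is none. By Proposition 2.5(a), on every allowed approximation of the readings, $\mathsf C_{m+1}$ finds a valid pair with $t\ge t^*$.

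Every sound register with target at most $t^*+3$ therefore has correct hints, and its amplitude equals its cap. By the maximality of $t^*$, each sound search register satisfies one of two alternatives:

- its target is at most $t^*$, and it answers $+1$;
- its target is at least $t^*+4$, and it answers $-1$.

Consider a level with three calm registers. Two are sound, and their targets differ by at most one, so they satisfy the same alternative. Thus either $A_i=1$ and $\tau_i<t^*+1$, or $A_i=-1$ and $\tau_i>t^*+3$.

Suppose $t^*<T-3$. Each such level multiplies the length of $\Phi_i([t^*+1,t^*+2])$ by $3/2$. Every other level multiplies it by at least $1/2$. Therefore
$$1\ge2^{-\ell}(3/2)^{6\ell}(1/2)^{2\ell}=(729/512)^\ell,$$
a contradiction.

So $t^*\ge T-3$, and the level-0 register has amplitude $\epsilon_1$. As in Theorem 3.1, any $\epsilon_2$-near-stationary point reveals its solution, and hence $\sigma_T$. Since $N=\mathrm{poly}(\lambda)$, a running time of $2^{N^{c_0}}$ contradicts Lemma 3.3 for small enough $c_0$. ∎

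**Corollary 3.5.** *Under Assumption 2, no randomized algorithm finds $(\epsilon_0/2,\delta)$-Goldstein stationary points in time $\mathrm{poly}(N,\log(1/\delta))$ for all instances satisfying Assumption 1.*

*Proof.* The LL active sets give a finite cover of $\mathbb R^{d_u}$ by full-dimensional closed polyhedra on which $y^*$ is affine. Each defining inequality has bit length $\mathrm{poly}(N)$.

Let $x$ be such a Goldstein point, and collect the inequalities of all these polyhedra that meet its $\delta$-ball. The point $x$ violates each by at most $2^{\mathrm{poly}(N)}\delta$. If the system were infeasible, some $d_u+1$ inequalities would be infeasible. Farkas' lemma and Cramer's rule would then force a violation of at least $2^{-\mathrm{poly}(N)}$ at every point.

For a sufficiently small $\delta=2^{-\mathrm{poly}(N)}$, the system is therefore feasible. Hoffman's error bound gives a solution $\bar x$ within $2^{\mathrm{poly}(N)}\delta$ of $x$, and we may arrange $\delta+\|x-\bar x\|\le\epsilon_0/2$.

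All the polyhedra contain $\bar x$. Hence every convex combination of subgradients from the ball is within $\epsilon_0/2$ of $\partial F(\bar x)$. Thus $x$ is $\epsilon_0$-near-stationary, and Theorem 3.2 applies. ∎

## 4 Conclusion

Under the stated assumptions, the Goldstein guarantees of [1] cannot be upgraded in polynomial time to proximity to Clarke stationarity. This is so even for well-conditioned quadratic problems over a box and a fixed accuracy. Some further hypothesis, such as the weak convexity in [2], is needed.

The results are worst-case, and $\epsilon_0$ is very small. The instances of Theorem 3.2 use exponentially small numbers, including some side lengths of the box. We do not know whether that theorem holds with $H=I$, or under a weaker complexity assumption.

## A Appendix

Symbols introduced in a proof are local to that proof.

### A.1 Proofs of Section 2

#### A.1.1 Proof of Lemma 2.2

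Strong convexity makes $y^*$ Lipschitz with constant $2\|M\|$. By (3), every generalized Jacobian of $r$ is within $2\|M\|\|H-I\|$ of $M$. Apply the Clarke chain rule [24, Theorem 2.6.6] to $\sum_jc_j\operatorname{clip}(r_j(x))$. The claim follows because the set of formal gradients is convex. ∎

#### A.1.2 Proof of Lemma 2.3

We use the low-degree test of [14]. It states that there are constants $C_0,\theta_0>0$ with the following property. Suppose $|\mathbb F|\ge C_0D^3$, and the restriction of an $\mathbb F$-valued function to a random line has expected relative distance $\theta\le\theta_0$ from degree-$D$ polynomials. Then the function is within $2\theta$ of a polynomial of total degree at most $D$.

**The polynomials.** Put $h=\lceil\log_2n\rceil$, $k=\lceil\log n/\log h\rceil$ and $D=5kh$. Take a field of characteristic two with $h^7\le|\mathbb F|<2h^7$, and a subset $\mathbb H$ of size $h$. Then $|\mathbb F|^k=\mathrm{poly}(n)$. Add negated copies of one variable so that the variables are indexed by $\mathbb H^k$.

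Let $U$ extend $u$, and let $\Psi$ extend the indicator of the constraint triples, both with individual degrees below $h$. Put $Z(t)=\prod_{t'\in\mathbb H}(t-t')$. Write $p=(p^1,p^2,p^3)\in\mathbb F^{3k}$, with scalar coordinates $p_j$. Successive division by $Z(p_1),Z(p_2),\dots$ gives

$$\begin{aligned}\Psi(p)\big(1+U(p^1)U(p^2)+U(p^3)\big)&=\textstyle\sum_jZ(p_j)R_j(p),\\U(p^1)^2+U(p^1)&=\textstyle\sum_jZ(p_j)R'_j(p),\end{aligned}\tag{6}$$

where $R_j,R'_j$ have degree below $h$ in $p_1,\dots,p_{j-1}$. These conditions determine the quotients. Indeed, in a representation of zero, comparing degrees in $p_1$ gives $R_1=0$, and one continues inductively. Conversely, (6) implies that $U$ restricts to a solution on $\mathbb H^k$.

Regard $U$ as a function on $\mathbb F^{3k}$, and set $\Pi=(U,(R_j),(R'_j))$. Its total degree is at most $D$. We impose the following *defining identities*:

- the equations (6), with $U(p^i)$ read as $U(p^i,0,0)$;
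- $U(p)=U(p^1,0,0)$;
- for each required bound on the degree in $p_j$, the Lagrange interpolation formula from the points with $p_j\in\mathbb H$.

They read $\Pi$ at $q\le3kh+4$ points $p^{(1)},\dots,p^{(q)}$ determined by $p$. For any $\Pi$ of degree at most $D$, they have degree at most $3D$ in $p$. The maps $\Pi$ satisfying them correspond bijectively to solutions.

**Words and blocks.** Encode each value of $\Pi$ by a binary linear code of length $O(\log n)$ and relative distance $0.46$. The greedy Gilbert–Varshamov construction finds one in polynomial time. The concatenation is $\omega$.

A block is indexed by $(p,v,v')\in(\mathbb F^{3k})^3$. Fix distinct $\lambda_1,\dots,\lambda_q\in\mathbb F$, and let $\gamma_p$ be the curve of degree below $q$ with $\gamma_p(\lambda_l)=p^{(l)}$. The block reads the encoded symbols at
$$S_B(\lambda,t,t')=\gamma_p(\lambda)+tv+t'v',\qquad\lambda,t'\in\mathbb F,\quad t\ne0.$$
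Its label encodes $(p,\Psi(p))$ by a code of the same kind.

A pair is admissible if its second component encodes such label data, and its first encodes a polynomial map $\pi(\lambda,t,t')$ with three properties. Its total degree is at most $Dq$. Its degree in $t'$ is at most $D$. Its values $\pi(\lambda_l,0,0)$ satisfy the defining identities at $p$. This can be checked in time $\mathrm{polylog}(n)$, and $\Pi\circ S_B$ passes.

**(a)** Two distinct maps $\pi$ agree on at most a fraction $Dq/(|\mathbb F|-1)=o(1)$ of positions. Their encodings therefore have distance at least $0.45$.

**(b)** Each point read by a random block is uniform. Two such points are independent unless their pairs $(t,t')$ are proportional, which happens for a fraction $1/|\mathbb F|$ of pairs. The variance is thus at most $1/|\mathbb F|$.

**(c)** Decode each symbol of $z$ to a nearest codeword, obtaining a table $\Theta$. On a random block, it has expected distance $O(\theta)$ from an admissible polynomial. For fixed $\lambda$ and $t\ne0$, the map $t'\mapsto S_B(\lambda,t,t')$ is a random line.

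The low-degree test shows that each linear combination $\phi^\top\Theta$ is $O(\theta)$-close to a polynomial of degree at most $D$. By unique decoding, this polynomial depends linearly on $\phi$, so it is $\phi^\top\Pi'$ for one map $\Pi'$. Averaging over $\phi$ shows that $\Theta$ is $O(\theta)$-close to $\Pi'$.

On a fraction $1-O(\theta)$ of blocks, the nearest admissible polynomial agrees with $\Pi'\circ S_B$ on at least half the positions, and hence equals it. Each defining identity therefore holds for $\Pi'$ at half the points $p$, and so holds identically. Uniqueness of the solution gives $\Pi'=\Pi$. On those blocks the nearest admissible string is $\omega\circ B$, which proves $\|z-\omega\|_1=O(\theta)$.

**(d)** Decode the symbols. For any point, most lines through it contain a small fraction of errors. Reed–Solomon decoding on these lines, followed by a majority vote, recovers $\Pi$ at that point. ∎

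#### A.1.3 Proof of Lemma 2.4

Identify signs with $\mathbb F_2$. Polynomials of degree at most $D$ over $\mathbb F_2$ satisfy

$$\pi(p)=\sum_{\emptyset\ne S\subseteq[D+1]}\pi\Big(p+\sum_{l\in S}d_l\Big).\tag{7}$$

Conversely, a function violating (7) with probability $\theta$ over uniform $p,d_1,\dots,d_{D+1}$ is within $O_D(\theta)$ of such a polynomial [18, 19]. Call the right side of (7), with random $d_l$, the *corrected value* at $p$. Each point it reads is uniform.

**The words.** Put $h=\lceil\sqrt{\log n}\rceil$. For a large constant $r$, the checking circuit has at most $h^r$ wires. Pad with wires fixed to zero. Its accepting wire assignments $u$ are the solutions of a quadratic system
$$\textstyle\sum_{i,j}Q_{lij}u_iu_j=\gamma_l,\qquad l,i,j\in[h]^r.$$
They correspond bijectively to admissible pairs.

For an $r$-tuple $a$ of vectors in $\mathbb F_2^h$, write $a^i=\prod_k(a_k)_{i_k}$. For an $r$-tuple $A$ of $h\times h$ matrices, write $A^{ii'}=\prod_k(A_k)_{i_ki'_k}$. Define
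$$U(c)=\sum_iu_ic^i,\qquad V(a,A,A')=\sum_{l,i,j,i',j'}Q_{lij}\,u_{i'}u_{j'}\,a^lA^{ii'}A'^{jj'}.$$
The $J''$ part of the inner word is the table of $\pi=U(c)+V(a,A,A')$. It has degree at most $D=3r$, in $O(\log n)$ variables.

Conversely, given any table $\pi$, define $U(c)=\pi(c,0,0,0)$ and $V(a,A,A')=\pi(0,a,A,A')$. The tables above are characterized by the following $O(1)$ identities, where outer products are taken componentwise:

1. $\pi=U+V$, and $U$ and $V$ are additive in each vector or matrix argument.
2. $V(a,bc^\top,b'c'^\top)=U(c)U(c')\sum_{l,i,j}Q_{lij}a^lb^ib'^j$.
3. $V(a,\mathrm{Id},\mathrm{Id})=\sum_l\gamma_la^l$.

The first identifies the coefficients $u$. The second determines $V$, since rank-one matrices span. The third is the quadratic system.

**The tests.** Choose uniformly among the following $O(1)$ kinds of test:

- Check (7) at a random point.
- Choose $j\in J$, or $j\in J'$. Compare entry $j$ with the corrected value of $U$ at the tuple of unit vectors indexing wire $j$.
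- Check one of the identities at random arguments, using corrected values.

A test uses $O(\log n)$ random bits. Its queries $i_1,\dots,i_q$ number $O(1)$, and each is uniform in one part of $\mathcal I$. Define
$$P(s,\xi)=\mathbb E_{\rm test}\sum_{\text{rejecting }\varsigma\in\{\pm1\}^q}\Big(\sum_l\varsigma_l\xi_{i_l}-(q-2)s\Big)_+.$$
For $s=1$ and $\xi\in[-1,1]^{\mathcal I}$, a summand equals $(2-\sum_l|\xi_{i_l}-\varsigma_l|)_+$.

**(a)** An inner word differs from every rejecting pattern in at least one query, so all summands vanish.

**(b)** The vector $\operatorname{sign}\xi$ is within $\theta$ of $\xi$, and so is rejected with probability $O(\theta)$. Its $J''$ part is therefore $O(\theta)$-close to a degree-$D$ polynomial. Corrected values agree with that polynomial except with probability $O(\theta)$.

Each identity has degree at most $3D$, so a false identity fails with probability at least $2^{-3D}$. For small $\theta$, all identities hold. The second kind of test makes the other two parts $O(\theta)$-close to the corresponding admissible pair. Its second component is $O(\theta)$-close to $e$, and equals $e$ by Lemma 2.3(a).

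**(c)** Suppose $\omega'_i\xi_i<0$. Consider a test of the first or second kind that compares entry $i$ with a corrected value. The pattern $(-\omega'_i,\omega'_{i_2},\dots,\omega'_{i_q})$ is rejecting, and its summand is at least $1-\sum_{l\ge2}|\xi_{i_l}-\omega'_{i_l}|$.

Given $i$, each other query is uniform on $J''$. The expected summand is thus at least $1-3q\|\xi-\omega'\|_1\ge1/2$. Averaging over $i$ proves the claim. ∎

#### A.1.4 Proof of Proposition 2.5

Choose $\Lambda$ large and $K=1/(8C)$. Then choose $\beta$, $\alpha$ and $\epsilon_1$ sufficiently small, in that order. Take $n$ with $1/\log n\le\epsilon_1$. Below, $o(1)$ tends to zero with $\epsilon_1$, uniformly in $n$, $w$ and $\eta$. Constants in $O(\cdot)$ do not depend on $\beta,\alpha,\epsilon_1$.

We use three facts about selected derivatives.

- A subgradient $g$ of a positively homogeneous convex term $\phi$ at $X$ satisfies $\langle g,X\rangle=\phi(X)$ and $\langle g,v\rangle\le\phi(v)$ for all $v$.
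- A *hint term* $s-|t+\eta\chi|$ has derivative $v_s-\varsigma v_t$ in direction $v$, with $|\varsigma|\le1$. If $\chi=\pm1$ and $\chi t\ge0$, then $\varsigma=\chi$.
- If $|\xi_{B,j}|\le w$, the *label term* in the fourth line of (4) has derivative $v_{s_B}-e_{B,j}v_{\xi_{B,j}}$.

**Step 0: almost all bounds hold.** Each layer of walls dominates all other contributions to the corresponding entry of $G$. The term $\kappa X$ pushes in the same direction as a violated wall. Thus $s\notin[0,w]$ would give $|(G+\kappa X)_s|\ge1$, which is impossible.

The same lower bound holds at every $z_i$ with $|z_i|>s$, at every $s_B\notin[0,s]$, and, in the remaining blocks, at every $\xi_{B,i}$ with $|\xi_{B,i}|>s_B$. Call these coordinates *stray*, together with all coordinates of a block whose amplitude is stray. Their total mass is $O(\epsilon_1^2)$.

All entries of $G$ are $O(1)$, and non-stray coordinates have magnitude at most $w\le\epsilon_1$. Hence $\|G\|=O(\epsilon_1)$. Every direction below has bounded entries, so terms that read stray coordinates contribute $o(1)$.

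For a non-stray block with $s_B>0$, let $\hat\xi_B$ be $\xi_B/s_B$ with stray entries set to zero. For other blocks, put $\hat\xi_B=0$. Define
$$W_B=P(1,\hat\xi_B)+K\,\mathbb E_i(1-|\hat\xi_{B,i}|)+\mathbb E_{j\in J'}(1-e_{B,j}\hat\xi_{B,j}).$$
Then $0\le W_B=O(1)$.

**Step 1: proof of (a).** Suppose $s>0$. Let $\hat z=z/s$ and $\hat s_B=s_B/s$, again with stray entries set to zero. Put
$$\Delta_1=\mathbb E_{B,j\in J}|\hat s_B\hat\xi_{B,j}-\hat z_{B(j)}|,\quad\Delta_2=\mathbb E_i(1-|\hat z_i|),\quad\Delta_3=\mathbb E_B(1-\hat s_B).$$
Pairing $G$ with $X/s$, with stray entries set to zero, gives
$$\mathbb E_B\hat s_BW_B+\beta\big(\Delta_1+\tfrac15\Delta_2-\tfrac3{20}\Delta_3\big)\le\alpha+o(1).$$
The triangle inequality gives $\Delta_3\le\Delta_1+\Delta_2$. Hence all three quantities are $O(\alpha/\beta)$, and so is $\mathbb E_BW_B$.

By Lemma 2.4(b), the $J$ part of $\hat\xi_B$ is within $O(W_B/K)$ of a string admissible for $e_B$. This is trivial when $W_B/K>1/C$. Applying Lemma 2.3(c) to $\operatorname{sign}\hat z$ gives

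$$\|\hat z-\omega\|_1=O\big(\alpha/(\beta K)\big)\le\rho.\tag{8}$$

Markov's inequality proves (a).

For (b), assume that the hints are correct and $s<w$. Call $z_i$ *wrong* if $\omega_iz_i<0$, and $\xi_{B,i}$ wrong if $\omega_{B,i}\xi_{B,i}<0$. We show that the wrong coordinates have mass $o(1)$. If $s=0$, they are all stray. Steps 2–4 treat $s>0$.

**Step 2: almost every nonzero block holds the right word.** Let $G_B$ be the part of $G$ in block $B$. By Markov's inequality, (8) and Lemma 2.3(b), all but an $o(1)$ fraction of blocks have these properties:

- $s_B$ is not stray, and the stray fraction of $\xi_B$ is $o(1)$;
- $\|G_B\|=o(1)$;
- $\|\hat z\circ B-\omega\circ B\|_1\le2\rho$.

Fix such a block. If $s_B=0$, its wrong coordinates are stray. Otherwise, pair $G_B$ with $(1,\hat\xi_B)$. Let $\tau_j\in[-1,1]$ be the selected derivative of $|\xi_{B,j}-z_{B(j)}|$ with respect to $\xi_{B,j}$. The walls contribute a nonnegative amount, up to $o(1)$, so

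$$W_B+\beta\big(\mathbb E_{j\in J}\tau_j\hat\xi_{B,j}+\tfrac3{20}\big)\le o(1).\tag{9}$$

Thus $W_B\le\beta$. By Lemma 2.4(b), $\hat\xi_B$ is within $C\beta/K\le\rho$ of the inner word of an admissible pair $(v,e_B)$. On $J$, the distance is at most $3\rho$.

Suppose $v\ne\omega\circ B$. On a fraction at least $0.45-5\rho$ of $J$, the entry $\xi_{B,j}$ has sign $v_j$ and $z_{B(j)}$ has the opposite sign. There $\tau_j=v_j$. Consequently
$$\mathbb E_j\tau_j\hat\xi_{B,j}\ge2(0.45-5\rho)-1-3\rho\ge-0.14,$$
contradicting (9). Hence $\|\hat\xi_B-\omega_B\|_1\le\rho$.

**Step 3: these blocks have almost no wrong signs.** Let $\theta$ be the wrong fraction of $\hat\xi_B$. Pair $G_B$ with $(0,\omega_B-\hat\xi_B)$. Up to $o(1)$, the contributions are as follows.

- Walls and label terms contribute at most zero.
- The tests contribute at most $-P(1,\hat\xi_B)\le-\theta/C$, by convexity and Lemma 2.4(a),(c).
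- A hint term contributes $-K|\omega_{B,i}-\hat\xi_{B,i}|$ at a coordinate that is not wrong, and at most $2K$ at a wrong one.
- The agreement terms contribute at most $3\beta\|\omega_B-\hat\xi_B\|_1$.

Since $3\beta\le K$, the total is at most $(-1/C+4K)\theta+o(1)=-\theta/(2C)+o(1)$. As $\|G_B\|=o(1)$, we get $\theta=o(1)$. So the wrong coordinates of all blocks together have mass $o(1)$.

**Step 4: $z$ has almost no wrong signs.** Let $\theta'$ be the wrong fraction of $z$. Use the direction that equals $\omega_i$ at each wrong $z_i$ and vanishes elsewhere.

The walls contribute at most zero, and the hint terms at most $\beta\theta'/5$. An agreement term at a wrong $z_i$ has derivative $-1$, unless its block coordinate is also wrong. The total is therefore at most $-\frac45\beta\theta'+o(1)$. Hence $\theta'=o(1)$.

**Step 5: the register can grow.** Let $v$ have all amplitudes equal to 1, outer string $\omega$, and inner strings $\omega_B$. The cap is inactive because $s<w$. All other walls, the tests and the agreement terms vanish at $v$, so their selected derivatives along $v$ are at most zero.

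Label terms contribute zero at non-stray coordinates. Hint terms contribute zero at coordinates that are not wrong. The linear term in $s-s_B$ also contributes zero. Therefore
$$\langle G,v\rangle\le-\alpha+o(1),$$
contradicting $\|G\|=o(1)$. This proves (b). ∎

### A.2 Proofs of Section 3

#### A.2.1 Proof of Lemma 3.3

After decreasing $\gamma$, one-way functions give length-doubling pseudorandom generators and puncturable pseudorandom functions with the same form of security [25, 26]. A key punctured at $j$ evaluates the function everywhere except at $j$, where the value remains pseudorandom.

Put $\ell=\lceil\lambda^{\gamma/2}\rceil$ and $\gamma'=\gamma^2/4$. Let $\sigma_t=\mathsf{PRF}(t)\in\{0,1\}^\lambda$, and let $\Gamma$ obfuscate the program in the statement. Pad all programs below to a common size. We show that three changes affect an adversary's success probability by $o(1)$.

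**Cut the line.** Let $\mathsf{PRG}$ map $\ell$ bits to $2\ell$ bits. Make the program return $\bot$ when $t'=t+1$ and $\mathsf{PRG}(t)=v$. For uniform $v$, this changes its function with probability at most $2^{-\ell}$, so obfuscation hides the change. Now replace $v$ by $\mathsf{PRG}(t_0)$ for uniform $0\le t_0<T$. This costs at most $2^{-\ell^\gamma}$. The step from $t_0$ to $t_0+1$ is now disabled.

**Shift the remaining strings.** Choose a uniform string $\kappa$. For $j=T,T-1,\dots,t_0+1$ in turn, replace $\sigma_j$ by $\mathsf{PRF}(j)\oplus\kappa$, both in the program and in the success condition. The program needs only $\kappa$ and the current threshold.

For one replacement, puncture the key at $j$ and hardwire $\sigma_j$. Replace it by a uniform string, whose distribution is unchanged by adding $\kappa$. Then reverse the first two operations. The total cost is at most $4T2^{-\lambda^\gamma}=o(1)$.

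**Remove the shift from the program.** Store $\mathsf{OWF}(\kappa)$ in place of $\kappa$. For $t\le t_0$, the cut ensures that no shifted string is read or returned. For $t>t_0$, compute $\kappa'=\sigma\oplus\mathsf{PRF}(t)$ and check $\mathsf{OWF}(\kappa')=\mathsf{OWF}(\kappa)$. By injectivity, this checks $\sigma=\sigma_t$ and recovers $\kappa$ for computing the output. The function is unchanged, so obfuscation hides this change too.

An adversary that now outputs $\sigma_T$ reveals $\kappa=\sigma_T\oplus\mathsf{PRF}(T)$. It has inverted the one-way function, so its success probability is $o(1)$. ∎

#### A.2.2 Proof of Lemma 3.4

**A network that tolerates errors.** We replace each circuit by a feed-forward network of gates
$$v=\operatorname{clip}_{[0,1]}(\text{affine function}+\text{error}),$$
where every error is arbitrary in $[-1,1]$.

Suppose the circuit reads $d$ coordinates, and let $t$ be one of them divided by its cap. Put $\varsigma=2^{-k}/(2d+1)$. In copy $j\in\{0,\dots,2d\}$, extract its bits using the affine functions
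$$\frac6\varsigma\Big(t+j\varsigma-\sum_{l'<l}2^{-l'}v_{l'}-2^{-l}\Big),\qquad l=1,\dots,k.$$
If $t+j\varsigma$ is at least $\varsigma/3$ from $2^{-k}\mathbb Z$, all these values have magnitude at least 2. The gates are then exactly Boolean, and they describe a number within $2^{1-k}$ of the reading. Each coordinate spoils at most one copy.

In each copy, evaluate the circuit with NAND gates given by $5-3v-3v'$. Combine the copies of an output using $3\sum_jv_j-3d-1$. At least $d+1$ copies are evaluated exactly on allowed inputs. If they agree, the final gate $v$ has their common value, whatever the errors and the other copies do. We use $2v-1$ as the control.

**Embedding the network.** Let $S$ bound the number of gates per network. Choose an integer $L$, of polynomial bit length, that exceeds $8$, $R$, $2C_1^2/\epsilon_2$, the total number of variables and gates, every gate coefficient in absolute value, and every $1/\nu$. None of these depends on the caps. Put
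$$\vartheta=L^{-4},\qquad w_i=w_{i-1}\vartheta^{S+1}\quad(1\le i\le m+1),\qquad\eta=w_{m+1}^2.$$

Represent the $l$th gate $v$ of network $i$ by an LL variable $y_q=\bar y_qv$, where $\bar y_q=w_{i-1}\vartheta^l$. All these numbers have polynomial bit length.

The intended inputs of all LL variables can now be written as $Wy+Mx+b$. Here $W$ is strictly lower triangular, and only gate variables have nonzero columns. Set
$$H=I-W-W^\top.$$
By (3), the original LL variables have exactly their intended inputs, proving (a). Gate $q$ receives the additional input $\sum_jW_{jq}y_j$. There are three kinds of contribution.

- If $j$ is a later gate, then $|W_{jq}|\le L\vartheta$ and $y_j\le\bar y_q$.
- If $j$ is a label term of level $i$, then $|W_{jq}|\le8w_i/\bar y_q\le8\vartheta$ and $y_j\le8w_i\le\bar y_q$.
- If $j$ is a hint term, then $|W_{jq}|\le4\eta/\bar y_q\le4\vartheta^2\bar y_q$ and $y_j\le R$.

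In every case $|W_{jq}y_j|\le L\vartheta\bar y_q$. After division by $\bar y_q$, the total error in the gate is at most $L^2\vartheta\le1$. This proves (b).

Finally, all entries of $W$ are at most $L\vartheta$ in magnitude, so $\|H-I\|\le L^2\vartheta\le\epsilon_2/(2C_1^2)$. Network $i$ reads only levels with caps at least $w_{i-1}$. Its entries in $M$ are therefore at most $L^2\vartheta$ in magnitude. All the new rows together have norm at most $L^3\vartheta\le1$, so $\|M\|\le C_1$. ∎
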